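# The Price of Paying Today: Lower Bounds for Demand-Robust Min-Cut under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(1+\sqrt2)$-approximation of Golovin, Goyal and Ravi for demand-robust min-cut rests on a trade-off between the two stages: if the second stage may overspend by a factor $\alpha>1$, then the first stage overspends by at most $1+\frac{2}{\alpha-1}$. We show that, under the Small-Set Expansion Hypothesis (SSEH), this trade-off is optimal up to a constant factor as $\alpha\to1$. A first stage factor below $\frac{1}{9(\alpha-1)}$ is NP-hard to achieve, even on undirected unit-cost graphs with a constant number of single-terminal scenarios.

For unit costs we also determine the endpoint $\alpha=1$ exactly. If there are $q$ distinct inflation factors, a first stage factor of $2q$ is achievable in polynomial time, and under SSEH every smaller constant is NP-hard. The case $q=1$ gives a 2-approximation for unit-cost single-source multi-route cut that does not violate the connectivity threshold.

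Under SSEH, the same reduction shows that the total cost of robust min-cut is NP-hard to approximate within any constant below $12/11$, even with five scenarios and uniform inflation.

## 1 Introduction

In two-stage robust optimization, part of a solution is bought before the demand is known, and the rest is bought afterwards at a higher price. Algorithms for such problems are usually analyzed one stage at a time. One fixes the amount by which the second stage may overspend, and then bounds the first stage cost of enforcing that limit. This paper asks how good such a bound can be for min-cut.

An instance of *demand-robust min-cut* [4] consists of an undirected graph with edge costs $c$, a root $r$, and $k$ scenarios. Scenario $i$ has a terminal $t_i\ne r$ and an inflation factor $\sigma_i\ge1$. A solution consists of edge sets $E_0,E_1,\dots,E_k$ such that $E_0\cup E_i$ separates $t_i$ from $r$ for every $i$. Its *first stage cost* is $c(E_0)$, its *second stage cost* is $\max_i\sigma_i c(E_i)$, and its *total cost* is their sum.

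Let $A(C)$ be the least first stage cost of a solution whose second stage cost is at most $C$. For $f,\alpha\ge1$, an *$(f,\alpha)$-algorithm* takes an instance and a bound $C$. It returns, in polynomial time, a solution with first stage cost at most $f\cdot A(C)$ and second stage cost at most $\alpha C$.

Dhamdhere *et al.* [4] gave an $O(\log n)$-approximation for the total cost. Golovin, Goyal and Ravi [6] obtained the first constant factor. Their first stage cuts off every terminal that would cost more than $\alpha C$ to handle later. Their analysis shows that this is a $(1+\frac2{\alpha-1},\alpha)$-algorithm, and equating the two factors gives $1+\sqrt2$. The ratio was later improved to 2 [13, 5], and Gupta, Nagarajan and Ravi [7] extended thresholding to implicitly given scenarios. On the negative side, Khandekar *et al.* [9] proved APX-hardness. These results leave open whether $f$ has to grow at all as $\alpha$ approaches 1.

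The same question arises for *multi-route cuts*. With unit costs, computing $A(C)$ means deleting as few edges as possible so that the edge-connectivity between $r$ and each $t_i$ drops to at most $\lfloor C/\sigma_i\rfloor$. For a common threshold $b\ge 1$, Bruhn *et al.* [2] gave a $2b$-approximation. For arbitrary thresholds, Barman and Chawla [1] obtained a factor of 4 while doubling the thresholds. Guruganesh, Sanità and Swamy [8] showed that the problem with one terminal is as hard as densest $k$-subgraph when deletion prices are unrelated to capacities. That source of hardness is absent with unit costs, where a single terminal is served optimally by deleting part of a minimum cut.

### 1.1 Our Contributions

Our three main theorems use, for their lower bounds, the Small-Set Expansion Hypothesis of Raghavendra and Steurer [14]. The first shows that the growth rate $1/(\alpha-1)$ in [6] cannot be avoided.

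**Theorem 1.1.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. For constants $\alpha>1$ and $1\le f<\frac1{9(\alpha-1)}$, robust min-cut has no $(f,\alpha)$-algorithm. This holds even for simple unit-cost graphs with a constant number of scenarios.*

For unit costs, the growth is governed by the number of different inflation factors, and we find the exact dependence at $\alpha=1$.

**Theorem 1.2.** *Consider unit-cost instances with at most $q$ distinct inflation factors.*

*(a) There is a $(2q,1)$-algorithm.*

*(b) Assume SSEH and $\mathrm P\neq\mathrm{NP}$. For all constants $q\ge1$ and $1\le f<2q$, there is an $\alpha>1$ for which no $(f,\alpha)$-algorithm exists, even with only $2q$ scenarios.*

For $q=1$, this lowers the factor $2b$ of [2] to 2 and shows that 2 is optimal under SSEH. Under the same assumptions, our proofs together with [6] show that the best first stage factor for unit costs is
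$$\Theta\big(\min\{q,\ 1/(\alpha-1)\}\big)\qquad\text{for all }q\ge1\text{ and }1\le\alpha\le2 .$$

Theorem 1.1 is informative only for $\alpha<10/9$, so it does not show that the total cost ratio of 2 is optimal. For the total cost we prove the following explicit bound.

**Theorem 1.3.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. The total cost of robust min-cut cannot be approximated in polynomial time within any constant less than $12/11$. This holds even for unit costs, five scenarios and $\sigma_i=3$ for all $i$.*

The lower bounds follow one outline. We construct a small network in which a *random* first stage, judged by its expected effect on each scenario, is cheaper than any deterministic one. This remains true when the deterministic solution may buy fractions of edges. We then place a copy of the network at every vertex of a hard instance of graph expansion. If that instance has a sparse cut, the copies on its two sides can play the two outcomes of the random choice. Otherwise, almost all copies must behave alike.

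Manurangsi [10] earlier used SSEH to prove tight factor-2 hardness for partitioning problems such as minimum $k$-cut, and our use of the hypothesis is in a similar spirit. The algorithm of Theorem 1.2(a) combines the laminar charging argument of [6] with the classical Dilworth truncation of a submodular function [11, 16].

## 2 The Trade-off Between the Stages

We write $\partial Q$ for the set of edges with exactly one end in $Q$. A *$t_i$-set* is a vertex set that contains $t_i$ and not $r$. A *fractional purchase* is a vector $y$ with $0\le y(e)\le c(e)$ for every edge $e$. Its cost is $|y|=\sum_e y(e)$, and it leaves terminal $t_i$ with connectivity
$$\lambda_i(y)=\min\{(c-y)(\partial Q): Q\text{ is a }t_i\text{-set}\}.$$
An edge set $F$ is the purchase that equals $c$ on $F$ and 0 elsewhere. The best solution with first stage $F$ has second stage cost $\max_i\sigma_i\lambda_i(F)$.

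To see what a hard instance must look like, suppose that each of $2q$ terminals needs its connectivity lowered by a small amount $g$. Serving them separately costs $2qg$. We want a network in which this is optimal, although a single purchase of cost about 1 lowers all the connectivities by 1. Making that purchase with probability $g$ then meets every need in expectation, at an expected cost of about $g$.

### 2.1 The Ladder

Fix an integer $q\ge1$ and a rational $\tau>0$. The *ladder* consists of the following edges.

1. The *spine* is a path $t_{-q},\dots,t_{-1},t_0,t_1,\dots,t_q$ with $t_0=r$.
2. The *bypass* is a path $p_{-q},\dots,p_q$, where $p_{-q}=t_{-q}$, $p_q=t_q$, and the other vertices are new. Its edges cost 1.
3. For each $|i|<q$, a *rung* $t_ip_i$ has cost $\tau$.

The terminals are the $t_j$ with $j\in J=\{-q,\dots,-1,1,\dots,q\}$. For $j\in J$, *cell* $j$ consists of the spine edge and the bypass edge that join position $j$ to the next position towards 0. The spine edge of cell $j$ has cost
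$$B_j=1+(q-|j|)\tau .$$
We regard $J$ as an ordered list in which $-1$ and $1$ are consecutive. Exactly one rung lies between two consecutive cells.

```
          p-2 ----- p-1 ----- p0 ----- p1 ----- p2
        /  |         |        |        |        |  \
  t-3 --- t-2 ----- t-1 ----- r ------ t1 ----- t2 --- t3
```

**Fig. 1.** The ladder for $q=3$. Cell $j$ is an $r$-$t_j$ cut of cost $B_j+1$.

The next lemma says that small reductions in connectivity cannot be shared among terminals at a profit.

**Lemma 2.1.** *If a fractional purchase $y$ satisfies $\lambda_j(y)\le B_j+1-\tau/2$ for every $j\in J$, then $|y|\ge q\tau$.*

*Proof.* For an interval $I$ of $J$, let $E(I)$ consist of the cells in $I$ and the rungs between them. We first show that every $j$ lies in an interval $I_j$ with
$$y(E(I_j))\ \ge\ \tau(|I_j|-1)+\tau/2. \tag{2.1}$$

Choose an inclusion-minimal cut $\partial Q$ attaining $\lambda_j(y)$. Both of its sides are connected. The spine and the bypass form a Hamiltonian cycle $Z$, and the rungs are non-crossing chords of $Z$. It follows that $\partial Q$ contains exactly two edges of $Z$. Otherwise the two sides would contain disjoint paths whose ends alternate around $Z$, which is impossible in an outerplanar graph.

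One of these two edges lies on the spine between $r$ and $t_j$, say in cell $h$. Its cost is $B_j+\tau\,d(j,h)$, where $d$ is distance in the list $J$. The other edge lies in some cell $\ell$ and costs at least 1.

The ends of a rung divide $Z$ into two paths, formed by the cells to its left and the cells to its right. The rung is cut exactly when each of these paths contains one edge of $\partial Q$, that is, when it lies between cells $h$ and $\ell$. Let $I_j$ be the smallest interval containing $j$, $h$ and $\ell$. Then $\partial Q\subseteq E(I_j)$ and
$$c(\partial Q)\ \ge\ B_j+1+\tau\big(d(j,h)+d(h,\ell)\big)\ \ge\ B_j+1+\tau(|I_j|-1).$$
Since $y(\partial Q)=c(\partial Q)-\lambda_j(y)$, inequality (2.1) follows.

Now take a minimal subfamily of the intervals $I_j$ that covers $J$. By minimality, each cell belongs to at most two of them, so each edge belongs to at most two of the sets $E(I)$. Group the intervals into connected components, where two intervals are adjacent if they share a cell. Different components use disjoint sets of edges.

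Consider a component with $m$ intervals that covers $n$ cells, and let $Y$ be the amount purchased on its edges. If $m=1$, then (2.1) gives $Y\ge\tau(n-\frac12)\ge\tau n/2$. If $m\ge2$, connectedness gives $\sum_I(|I|-1)\ge n-1$, and summing (2.1) yields
$$2Y\ \ge\ \tau(n-1)+m\tau/2\ \ge\ \tau n .$$
Thus every component pays at least $\tau/2$ per cell. There are $2q$ cells, so $|y|\ge q\tau$. □

**Random Purchases.** Let $\Gamma$ be any network with a root and $k$ terminals. Let $R$ consist of the root and the terminals, and let $P$ be the set of remaining vertices. A *plan* for $\Gamma$ consists of an edge set $D$, a rational $\delta\in(0,1)$, and, for each $i$, two $t_i$-sets $Q_i,Q_i'$ with
$$Q_i\cap R=Q_i'\cap R. \tag{2.2}$$
With probability $\delta$, the plan buys $D$ and scenario $i$ uses $Q'_i$. Otherwise it buys nothing and scenario $i$ uses $Q_i$. Accordingly, its *cost* and its *loads* are
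$$a=\delta\,c(D),\qquad b_i=(1-\delta)\,c(\partial Q_i)+\delta\,c(\partial Q'_i\setminus D).$$
Condition (2.2) will allow each scenario in the reduction to have a single terminal.

For the ladder, let $D$ consist of all rungs and the bypass edge $p_0p_1$. For $j>0$, put
$$Q_j=\{t_i,p_i:i\ge j\},\qquad Q'_j=\{t_i:i\ge j\}\cup\{p_i:i\ge1\}.$$
For $j<0$, put
$$Q_j=\{t_i,p_i:i\le j\},\qquad Q'_j=\{t_i:i\le j\}\cup\{p_i:i\le0\}.$$
These sets satisfy (2.2). The cut $\partial Q_j$ is cell $j$, and $\partial Q_j'\setminus D$ is just the spine edge of that cell. Hence
$$a\le\delta(1+2q\tau),\qquad b_j=B_j+1-\delta. \tag{2.3}$$

### 2.2 Reduction

Let $H$ be a graph with vertex set $W$, nonnegative rational edge weights $w$, and a rational probability measure $\mu$ on $W$. For $X\subseteq W$, write $m(X)=\min\{\mu(X),1-\mu(X)\}$. We say that

- $H$ is *$(\delta,\eta)$-split* if some $S\subseteq W$ has $\mu(S)=\delta$ and $w(\partial S)\le\eta$;
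- $H$ is *$\eta$-rigid* if $m(X)\le w(\partial X)+\eta$ for every $X\subseteq W$.

Truncating the edge weights at 1 preserves both properties, so we always assume $w\le1$.

We use SSEH only through the following theorem of Raghavendra, Steurer and Tulsiani [15, Theorem 3.5 of the full version]. Normalize the edge weights $w_0$ of a graph so that the weighted degrees sum to 1, and let $\mu$ be the degree measure. For $x\in(0,1)$, define $\Phi_\xi(x)=\Pr[g'<z\mid g\ge z]$, where $g,g'$ are standard Gaussians with correlation $1-\xi/2$ and $\Pr[g\ge z]=x$. Under SSEH, for every positive integer $p$ and all small $\xi,\gamma>0$, it is NP-hard to distinguish the following cases.

- **Yes:** There are $p$ disjoint sets, each with $\mu(S)=1/p$ and $w_0(\partial S)\le(\xi+o(\xi))\,\mu(S)$.
- **No:** Every set $X$ has $w_0(\partial X)\ge\mu(X)\,\Phi_\xi(\mu(X))-\gamma$.

**Lemma 2.2.** *Under SSEH, for all rational constants $\delta\in(0,1)$ and $\eta>0$, it is NP-hard to distinguish $(\delta,\eta)$-split graphs from $\eta$-rigid graphs.*

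*Proof.* We need the standard estimate $\Phi_\xi(x)\ge c_0\sqrt\xi$ for $x\le\frac12$ and $\xi\le1$, where $c_0>0$ is absolute. To verify it, write $g'=(1-\xi/2)g+sg''$, where $g''$ is an independent standard Gaussian and $s\ge\sqrt{\xi/2}$. Here $z\ge0$, so $g'<z$ whenever $z\le g<z+s$ and $g''\le-1$. The Gaussian hazard rate is increasing, so $\Pr[g<z+s\mid g\ge z]\ge\Pr[|g|<s]$. This gives the estimate.

Choose $p$ so that $\delta p$ is an integer. Let $\nu$ be a rational between $1/(c_0\sqrt\xi)$ and $2/(c_0\sqrt\xi)$, and set $w=\nu w_0$ and $\gamma=\eta/\nu$. In the Yes case, the union of $\delta p$ of the sets has measure $\delta$. For small enough $\xi$, its boundary has weight at most $2\xi\nu\le4\sqrt\xi/c_0\le\eta$. In the No case, $w(\partial X)\ge\mu(X)-\eta$ whenever $\mu(X)\le\frac12$. Taking complements gives rigidity. □

Given $\Gamma$, let $L$ be the total cost of its edges and put $\Delta=k|P|L$.

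> **Construction of $G$ from $\Gamma$, $H$ and $\eta$**
>
> 1. For each $v\in W$, take a copy $\Gamma^v$ of $\Gamma$ with all costs multiplied by $\mu(v)$. Identify all copies of each vertex in $R$. The vertex set is now $R\cup(P\times W)$.
> 2. For each $p\in P$, place a copy of $H$ on $\{p\}\times W$ with costs $kL\cdot w$. Call these edges *lateral*, and call the resulting network $\Gamma[H]$.
> 3. Let $N=\lceil|E(\Gamma[H])|/\eta\rceil$. Replace each edge $e$ of $\Gamma[H]$ by $\lceil Nc(e)\rceil$ internally disjoint paths of length two. Give every new edge cost $1/N$.

The graph $G$ is simple and all its edges have the same cost, so it is a unit-cost graph up to scaling. It can be built in time polynomial in $L$, $1/\eta$ and the sizes of $\Gamma$ and $H$.

**Lemma 2.3.** *Fix a plan for $\Gamma$ with probability $\delta$, cost $a$ and loads $b_i$.*

*(a) If $H$ is $(\delta,\eta)$-split, then $G$ has an edge set $F$ with $c(F)\le a+(\Delta+1)\eta$ and $\lambda_i(F)\le b_i+\eta$ for all $i$.*

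*(b) If $H$ is $\eta$-rigid, then for every edge set $F$ of $G$ there is a fractional purchase $y'$ in $\Gamma$ with $|y'|\le c(F)+\Delta\eta$ and $\lambda_i(y')\le\lambda_i(F)$ for all $i$.*

*Proof.* (a) Let $S$ witness that $H$ is split. In $\Gamma[H]$, buy the copy of $D$ in $\Gamma^v$ for every $v\in S$. Also buy all lateral copies of $\partial S$. This costs at most $a+\Delta\eta$.

For terminal $t_i$, use the vertex set that agrees with $Q'_i$ in $\Gamma^v$ for $v\in S$, and with $Q_i$ for $v\notin S$. It is well defined by (2.2). Every lateral edge leaving it has been bought, and the unbought edges leaving it cost exactly $b_i$.

In $G$, buy one edge from each path that replaces a bought edge. The rounding in Step 3 adds at most $\eta$ to the cost and to each connectivity.

(b) Suppose $F$ meets $n_e$ of the paths that replace an edge $e$ of $\Gamma[H]$. Set $y(e)=\min\{c(e),n_e/N\}$. Then $|y|\le c(F)$. Also $c(e)-y(e)\le(\lceil Nc(e)\rceil-n_e)/N$, so $\lambda_i(y)\le\lambda_i(F)$.

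Let $z$ be the amount that $y$ spends on lateral edges. For an edge $e$ of $\Gamma$, let $\bar y(e)$ be the amount spent on all copies of $e$. Then $\bar y$ is a fractional purchase in $\Gamma$, and $|\bar y|+z=|y|$.

Fix $i$, and let $Q$ be a $t_i$-set of $\Gamma[H]$ attaining $\lambda_i(y)$. Write $\lambda_i(y)=x_{\rm copy}+x_{\rm lat}$, separating the contributions of the copies of $\Gamma$ and of the lateral edges. For $p\in P$, let $X_p=\{v:(p,v)\in Q\}$. Define a $t_i$-set of $\Gamma$ by majority vote:
$$\bar Q_i=(Q\cap R)\cup\{p\in P:\mu(X_p)>\tfrac12\}.$$

Call $v$ *bad* if $Q$ differs from $\bar Q_i$ on $\Gamma^v$. The bad vertices have measure at most $\sum_p m(X_p)$. If $v$ is not bad, the copy of $\partial\bar Q_i$ in $\Gamma^v$ is contained in $\partial Q$. If $v$ is bad, that copy costs at most $\mu(v)L$. Therefore
$$(c-\bar y)(\partial\bar Q_i)\ \le\ x_{\rm copy}+L\sum_{p\in P}m(X_p).$$

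The lateral edges of $\partial Q$ cost $kL\sum_pw(\partial X_p)$, and this is at most $x_{\rm lat}+z$. By rigidity,
$$L\sum_{p\in P}m(X_p)\ \le\ \frac{x_{\rm lat}+z}{k}+|P|L\eta .$$
Combining the two inequalities gives
$$(c-\bar y)(\partial\bar Q_i)\ \le\ \lambda_i(y)+\frac{z+\Delta\eta}{k}.$$

For each $i$ in turn, increase $\bar y$ on $\partial\bar Q_i$ until the unbought part of that cut is at most $\lambda_i(y)$. Each of these $k$ steps costs at most $(z+\Delta\eta)/k$. The resulting purchase $y'$ satisfies $|y'|\le|\bar y|+z+\Delta\eta\le c(F)+\Delta\eta$, as required. □

We now apply the construction to the ladder.

**Lemma 2.4.** *Let $q\ge1$ be an integer, and let $\kappa>0$, $\alpha\ge1$ and $\eta>0$ be rationals with*
$$\delta:=\frac{\kappa}{2q}+(\alpha-1)(2+\kappa)+\eta<1 .$$
*Build $G$ from $H$ and the ladder with $\tau=\kappa/q$. There are a bound $C$ and inflation factors taking $q$ distinct values, all given explicitly by these parameters, such that the following hold.*

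*(a) If $H$ is $(\delta,\eta)$-split, then $A(C)\le\delta(1+2\kappa)+(\Delta+1)\eta$.*

*(b) If $H$ is $\eta$-rigid, then every solution with second stage cost at most $\alpha C$ has first stage cost at least $\kappa-\Delta\eta$.*

*Proof.* Use the plan (2.3), and set $C=2+\kappa$ and $\sigma_j=C/(b_j+\eta)$. We have
$$b_j+\eta=B_j+1-\tau/2-(\alpha-1)(2+\kappa),\qquad 1<b_j+\eta\le2+\kappa .$$
Thus $\sigma_j\ge1$, and $\sigma_j$ depends only on $|j|$. Part (a) follows from Lemma 2.3(a).

For (b), a solution with first stage $F$ and second stage cost at most $\alpha C$ satisfies
$$\lambda_j(F)\le\alpha(b_j+\eta)\le(b_j+\eta)+(\alpha-1)(2+\kappa)=B_j+1-\tau/2$$
for every $j$. Lemmas 2.3(b) and 2.1 then give $c(F)+\Delta\eta\ge q\tau=\kappa$. □

**Proposition 2.1.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Let $q\ge 1$ be an integer, $\kappa>0$ a rational, and $\alpha\ge1$. If*
$$1\le f<\frac{\kappa}{(1+2\kappa)\left(\frac{\kappa}{2q}+(\alpha-1)(2+\kappa)\right)}, \tag{2.4}$$
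*then there is no $(f,\alpha)$-algorithm for simple unit-cost graphs with $2q$ scenarios and $q$ distinct inflation factors.*

*Proof.* By increasing $\alpha$ slightly, we may take it to be rational. Inequality (2.4) implies $\frac{\kappa}{2q}+(\alpha-1)(2+\kappa)<\frac12$, so Lemma 2.4 applies for all small $\eta$.

The number $\Delta$ does not depend on $\eta$. As $\eta\to0$, the ratio of the bound in Lemma 2.4(b) to the bound in Lemma 2.4(a) therefore tends to the right side of (2.4). Fix a rational $\eta$ for which this ratio exceeds $f$. The first stage cost returned by an $(f,\alpha)$-algorithm then distinguishes split graphs from rigid graphs, contradicting Lemma 2.2. □

**Proof of Theorem 1.1.** Take $\kappa=1$. The right side of (2.4) becomes
$$\frac{1}{\frac{3}{2q}+9(\alpha-1)}, \tag{2.5}$$
which exceeds $f$ when $q$ is a sufficiently large constant. □

**Remark.** In [6], the bound $C$ is the second stage cost of a solution of minimum total cost. Proposition 2.1 remains true for algorithms that are required to work only for such $C$, provided the number of scenarios may grow.

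To see this, scale $G$ to unit costs, and let $M$ be its number of edges. Put $n_j=\lfloor N(b_j+\eta)\rfloor$, and reset $C=(M+1)\max_jn_j$ and $\sigma_j=C/n_j$. Add $C+M+1$ new terminals with inflation factor $\sigma_1$, each joined to $r$ by $n_1$ new disjoint paths of length two. Connectivities are integers, so both parts of Lemma 2.4 still hold after scaling.

Buying all the old edges gives total cost $M+C$. A solution with second stage cost above $C$ pays at least $C+M+1$ in that stage. A solution with second stage cost below $C$ must buy a first stage edge for every new terminal. Hence every solution of minimum total cost has second stage cost exactly $C$ and first stage cost $A(C)$.

## 3 Unit Costs with Few Inflation Factors

The thresholding algorithm of [6] disconnects the expensive terminals completely. With unit costs we can instead leave as many edges of a cut unbought as the second stage can afford. It then remains to decide which terminals should share a cut. For terminals with the same inflation factor, we make this decision by solving a partition problem.

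For a set $X$ of terminals, let $\mathrm{mcut}(X)=\min\{|\partial Q|:X\subseteq Q,\ r\notin Q\}$. This function is submodular, as one sees by taking the union and intersection of two minimizers. We use the following fact about Dilworth truncations [16, Chapter 48]. Given a value oracle for a submodular function $\varphi$ on the subsets of $U$, one can find in polynomial time a partition $\mathcal X$ of $U$ into nonempty sets that minimizes $\sum_{X\in\mathcal X}\varphi(X)$. The value $\varphi(\emptyset)$ need not be zero.

> **Algorithm for Unit Costs**
>
> For each distinct inflation factor $\sigma$, perform Steps 1–3 on the original graph.
>
> 1. Let $b=\lfloor C/\sigma\rfloor$ and $U=\{t_i:\sigma_i=\sigma,\ \mathrm{mcut}(\{t_i\})>b\}$.
> 2. Find a partition $\mathcal X$ of $U$ minimizing $\sum_{X\in\mathcal X}(\mathrm{mcut}(X)-b)$.
> 3. For each $X\in\mathcal X$, mark all but $b$ edges of a minimum $r$-$X$ cut.
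>
> First stage: $E_0$ is the set of marked edges.
>
> Second stage: $E_i$ is a minimum $r$-$t_i$ cut in $G\setminus E_0$.

**Proof of Theorem 1.2.** (a) Fix $\sigma$. After Step 3, every terminal with this inflation factor has a cut with at most $b$ unmarked edges. Its second stage cost is therefore at most $C$. It suffices to show that this round marks at most $2A(C)$ edges.

Let $E_0^*$ be a first stage attaining $A(C)$, and put $G'=G\setminus E_0^*$. Each $t\in U$ has connectivity at most $b$ to $r$ in $G'$. As in [6, Lemma 2.1], the terminal sides of minimum $r$-$t$ cuts in $G'$ can be chosen to form a laminar family. For example, root a Gomory–Hu tree of $G'$ at $r$, and take the subtree below a lightest edge on the path to each $t\in U$.

The maximal members $Q_1,\dots,Q_s$ of this family are disjoint. Each has at most $b$ boundary edges in $G'$, and the sets $Q_\ell\cap U$ are nonempty and partition $U$. Each edge leaves at most two of the sets $Q_\ell$, so
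$$\sum_{\ell=1}^s\big(\mathrm{mcut}(Q_\ell\cap U)-b\big)\ \le\ \sum_{\ell=1}^s|E_0^*\cap\partial Q_\ell|\ \le\ 2|E_0^*| .$$
The partition found in Step 2 is at least as good. Summing over the at most $q$ rounds gives $|E_0|\le2q\,A(C)$.

(b) At $\alpha=1$, the right side of (2.4) equals $2q/(1+2\kappa)$. Choose $\kappa$ so small that this exceeds $f$. By continuity, (2.4) then holds for some $\alpha>1$, and Proposition 2.1 applies. □

Expression (2.5) is at least $\frac1{11}\min\{q,1/(\alpha-1)\}$. For $\alpha\le2$, the better of our algorithm and that of [6] has first stage factor at most $3\min\{q,1/(\alpha-1)\}$. This gives the $\Theta$-bound stated in Section 1.1.

## 4 Extensions

### 4.1 The Total Cost

Lemma 2.3 applies to any network with a plan. For the total cost we use a network built on the three-terminal star, the familiar example in which isolating cuts overpay for a multiway cut [3].

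Let $\Gamma$ have vertices $r,u,t_1,\dots,t_5$. Join each of $t_1,t_2,t_3$ to both $r$ and $u$ by edges of cost 1. Join each of $t_4,t_5$ to $r$ by an edge of cost $3/2$. All inflation factors are 3.

**Lemma 4.1.** *Every fractional purchase $y$ in $\Gamma$ satisfies $|y|+3\max_i\lambda_i(y)\ge6$.*

*Proof.* Let $\beta=\max_i\lambda_i(y)$. For $i=1,2,3$, fix a $t_i$-set attaining $\lambda_i(y)$. There are two cases.

1. None of the three sets contains $u$. Then the cut for $t_i$ contains both edges at $t_i$, so $y$ spends at least $2-\beta$ on them. These three pairs of edges are disjoint, and hence $|y|\ge6-3\beta$.
2. One of the sets contains $u$. Its cut meets each of the three paths $r\,t_j\,u$, so $y$ spends at least $3-\beta$ on these paths. It also spends at least $\frac32-\beta$ on each of $rt_4$ and $rt_5$. Again $|y|\ge6-3\beta$. □

**Proof of Theorem 1.3.** Take the plan with $\delta=\frac12$ and $D=\{ut_2,ut_3\}$. Let $Q_i=\{t_i\}$ for all $i$, let $Q_1'=\{t_1,u\}$, and let $Q_i'=Q_i$ for $i\ge2$. The plan has cost 1, and all five loads equal $\frac32$.

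Build $G$ from $\Gamma$ and $H$. If $H$ is $(\frac12,\eta)$-split, Lemma 2.3(a) gives a solution of total cost at most $\frac{11}2+(\Delta+4)\eta$. If $H$ is $\eta$-rigid, Lemmas 2.3(b) and 4.1 show that every solution has total cost at least $6-\Delta\eta$. The theorem follows from Lemma 2.2 with $\eta$ sufficiently small. □

### 4.2 Replacing SSEH When $\alpha=1$

SSEH supplies a sparse cut of constant measure, which we need in order to tolerate a constant $\alpha>1$. When $\alpha=1$, a sparse cut of any size is enough. For an $n$-vertex graph with rational edge weights $w_0$, define the *uniform sparsity* to be
$$\min_{0<|S|<n}\frac{w_0(\partial S)}{|S|(n-|S|)} .$$

**Theorem 4.1.** *Suppose that, for some constants $q$ and $f<2q$, there is an $(f,1)$-algorithm for unit-cost instances with $q$ distinct inflation factors. Then there is a constant $K$ such that, given a graph and a rational $\theta>0$, one can distinguish uniform sparsity at most $\theta$ from uniform sparsity at least $K\theta$ in polynomial time.*

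*Proof.* We use a large constant integer $d$ and a constant integer $K>2d$, both fixed below. Give the input graph the uniform measure and the weights $w_1=2w_0/(K\theta n^2)$.

Let $H$ be its $d$-th Cartesian power with the uniform measure $\mu$. An edge of $H$ that changes one coordinate along $e$ has weight $w_1(e)/n^{d-1}$. Thus $w(\partial X)$ is the sum, over the $d$ directions, of the average $w_1$-boundary of $X$ on a line in that direction.

Suppose the sparsity is at least $K\theta$. A set of density $x$ in the input graph then has $w_1$-boundary at least $2x(1-x)$, which is twice the variance of its indicator. Variance is subadditive over the coordinates of a product space (the Efron–Stein inequality). Hence
$$w(\partial X)\ge2\mu(X)(1-\mu(X))\ge m(X)$$
for all $X$, and $H$ is $0$-rigid.

Suppose instead that a set $S$ of size $s\le n/2$ has sparsity at most $\theta$. Then $S^d$ witnesses that $H$ is $(\delta,\eta)$-split, where
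$$\delta=(s/n)^d\le2^{-d},\qquad \eta=2d\delta/K .$$

For each $s=1,\dots,\lfloor n/2\rfloor$, apply Lemma 2.4 with these values of $\delta$ and $\eta$, with $\alpha=1$, and with $\kappa=2q(\delta-\eta)$. Since $\tau\le1$, both $L$ and $\Delta$ are bounded in terms of $q$ alone. Since $1/\eta\le Kn^d$, each construction takes polynomial time. The ratio of the two bounds in Lemma 2.4 is at least
$$\frac{2q-(2q+\Delta)\cdot2d/K}{1+4q\,2^{-d}+(\Delta+1)\cdot2d/K}.$$
Choose $d$, and then $K$, so that this exceeds $f$ for every $s$.

Run the $(f,1)$-algorithm on all the constructed instances. In the sparse case, it returns a first stage cost below $\kappa-\Delta\eta$ for some $s$. In the other case, it does so for no $s$. □

A recent manuscript [12] states that this gap problem is NP-hard for every constant $K$. We have not verified that result, and none of our theorems depends on it. Granting it, the factor $2q$ in Theorem 1.2(a) is optimal assuming only $\mathrm P\ne\mathrm{NP}$.

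## 5 Conclusion

Under SSEH, the first stage factor $1+\frac2{\alpha-1}$ of [6] has the optimal order of growth as $\alpha\to1$. For unit costs and $q$ inflation factors, the optimal factor at $\alpha=1$ is exactly $2q$ under the same hypothesis.

Our bounds do not determine the leading constant of the trade-off or the best ratio for the total cost. By Lemma 2.3, either lower bound could be raised by finding a single finite network with a larger gap between plans and fractional purchases. It would also be interesting to know whether unit-cost instances with arbitrarily many inflation factors admit a polylogarithmic first stage factor at $\alpha=1$.
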